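\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\par\medskip\noindent\emph{Proof of #1:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\Pb}{\mathcal{P}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathbb{I}}

\title{\LARGE\bf A Short Proof of Logarithmic Regret for Decentralized Multi Agent Multi Armed Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the regret theorem of Pankayaraj and Maithripala for agents that use an upper confidence bound (UCB) policy and share rewards over a history dependent graph. The peeling inequality behind the original proof is replaced by the expectation of one pathwise inequality. The self regret bound is obtained in full, with a smaller constant. The communication regret bound is obtained as printed for fixed and i.i.d.\ graphs, and with a corrected connectivity factor for arbitrary graphs. A deterministic example shows that the printed factor is false in general.
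\end{abstract}

\section{Introduction}
In a \emph{multi armed bandit} problem an agent repeatedly picks one of several options and receives a random reward whose law it does not know. Its regret is the expected loss relative to always picking the best option. Lai and Robbins \cite{LR} showed that a policy that does well on all instances must incur at least logarithmic regret. Agrawal \cite{Agrawal} and Auer, Cesa-Bianchi and Fischer \cite{Auer} attained this order with UCB policies, which maximize a sample mean plus an exploration bonus.

Agents that face the same options can also learn from each other's rewards. Fixed communication graphs are studied in \cite{Kolla,Celis} and random ones in \cite{ML19}. Pankayaraj and Maithripala \cite{PM} allow the graph to depend on the past and the rewards to be non stationary. Their main result, \cite[Theorem 1]{PM}, bounds two quantities. The \emph{self regret} charges an agent for the suboptimal options it picks. The \emph{communication regret} charges it for those it only hears about.

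The difficulty is that each sample mean has a random number of terms, observed at adaptively chosen times. Two treatments are in common use. The one in \cite{PM}, and also in \cite{ML19,ML20}, rests on the self normalized inequality of Garivier and Moulines \cite{GM}. That inequality is proved by peeling: the range of the sample count is cut into geometric blocks, and an exponential supermartingale is tuned and estimated on each block. The other is the classical argument \cite{Auer,BCB}, extended to side observations in \cite{Caron,Celis}. It applies Hoeffding's inequality to the first $n$ observed rewards of an option, for each $n$. In the present model those rewards need be neither independent nor identically distributed, so that route calls for the observation times as stopping times and a martingale inequality along them. The recent short analysis in \cite{Kr} takes concentration as a hypothesis.

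The proof given here stays at a fixed time $t$. It bounds the indicator of an unwarranted choice by $t^{-a}$, where $a\geq3$, times a sum of $2t$ explicit random variables of mean at most one. The rest is counting. There is no peeling, no stopping time, no reindexing of the rewards and no cited concentration result. The sum over all possible neighborhoods in \cite{PM} is replaced by a sum over agents. The ingredients are classical. The exponential variables go back to Hoeffding \cite{Hoeffding} and are also the starting point of \cite{GM}. The comparison of indices and the summation over possible sample counts follow \cite{Auer,BCB}. The simplification comes from summing the exponential variables themselves, which is already enough for the constants claimed in \cite{PM}.

One part of the theorem cannot be proved as printed, because it is false. The connectivity factor in the communication regret bound of \cite{PM} results from interchanging a sum and a maximum. We give a counterexample, and prove the bound with a factor no larger than the one reached in \cite{PM} before the interchange. The main conclusion of \cite{PM}, that both regrets are logarithmic for every communication policy, is unaffected.

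Section \ref{sec:problem} describes the problem. Section \ref{sec:bounds} states the regret bounds, and section \ref{sec:round} presents the counterexample. The proofs are in the appendix.

\section{The Decentralized Multi Agent Bandit Problem}\label{sec:problem}
There are $n_A$ agents and $n_O$ options. At time $t=1,2,\ldots$ agent $j$ picks an option $\varphi_j^t$ and a set of neighbors $\Nb_j^t$ containing $j$. Communication need not be symmetric. Option $s$ then yields the reward $X_s^t$, with mean $\mu_s^t$, and $j$ observes the choices and rewards of the agents in $\Nb_j^t$.

Let $\{\F^t\}_{t\geq0}$ be the history of the whole network, including any random bits used for the next step. Thus $X_s^t$ is $\F^t$ measurable, while $\varphi_j^t$ and $\Nb_j^t$ are $\F^{t-1}$ measurable. Nothing else is required of the communication policy.

\begin{assumption}\label{as:main}
There are constants $d_s>0$ such that, for every option $s$, time $t$ and real $\lambda$,
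\begin{equation}\label{eq:subg}
E\left(e^{\lambda(X_s^t-\mu_s^t)}\,\middle|\,\F^{t-1}\right)\leq e^{\lambda^2d_s^2/8}.
\end{equation}
There are an option $i_*$ and constants $\Delta,\bar\Delta>0$ such that $\Delta\leq\mu_{i_*}^r-\mu_i^t\leq\bar\Delta$ for all $i\neq i_*$ and all times $r,t$.
\end{assumption}

\begin{remark}\label{rem:assumption}
In \cite{PM} condition (\ref{eq:subg}) is displayed without conditioning and for $\lambda>0$. The rewards are described there as independent and sub Gaussian, and the two sided tail bound used there relies on both properties. Condition (\ref{eq:subg}) makes this explicit. With $\lambda>0$ alone the self regret need not be logarithmic, as shown at the end of the appendix.
\end{remark}

Let $\epsilon_{sj}^t=1$ if some $k\in\Nb_j^t$ has $\varphi_k^t=s$, and $\epsilon_{sj}^t=0$ otherwise. This variable is $\F^{t-1}$ measurable. The number of observations of $s$ made by $j$ is $N_{sj}(t)\triangleq\sum_{\tau=1}^t\epsilon_{sj}^\tau$. For $i\neq i_*$ the self regret and the communication regret are
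\begin{align}
R_{ij}^s(T)&\triangleq E\sum_{t=1}^T(X_{i_*}^t-X_i^t)\,\I_{\{\varphi_j^t=i\}}
\leq\bar\Delta\sum_{t=1}^T\Pb(\varphi_j^t=i),\label{eq:Rs}\\
R_{ij}^c(T)&\triangleq E\sum_{t=1}^T(X_{i_*}^t-X_i^t)\,\I_{\{\varphi_j^t\neq i,\ \epsilon_{ij}^t=1\}}
\leq\bar\Delta\sum_{t=1}^T\Pb(\varphi_j^t\neq i,\ \epsilon_{ij}^t=1).\label{eq:Rc}
\end{align}
The inequalities hold because $E(X_s^t\mid\F^{t-1})=\mu_s^t$, which follows from (\ref{eq:subg}) by applying Jensen's inequality and letting $\lambda\to0$ from both sides.

\section{Regret Bounds for the UCB Based Policy}\label{sec:bounds}
Fix $\eta>0$ and put
\[
d\triangleq\max_s d_s,\qquad a\triangleq3\sqrt{1+\eta},\qquad \vartheta\triangleq1/\log(1+\eta).
\]

\begin{definition}[\cite{PM}]\label{def:ucb}
Let $\Psi_k$ and $\Psi$ be deterministic functions with $1.5\,d^2\sqrt{1+\eta}\,\log t\leq\Psi_k(t)\leq\Psi(t)$ for all agents $k$ and all $t\geq1$. The option selection policy is \emph{UCB based} if $\varphi_k^{t+1}$ maximizes, over $s$, the index
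\[
Q_{sk}^t\triangleq\frac{1}{N_{sk}(t)}\sum_{\tau=1}^t\epsilon_{sk}^\tau X_s^\tau+\sqrt{\frac{\Psi_k(t)}{N_{sk}(t)}}.
\]
An unobserved option has index $+\infty$. The first choice and the breaking of ties are arbitrary.
\end{definition}

From now on fix $i\neq i_*$ and a horizon $T$. Let
\[
l(t)\triangleq\left\lceil4\Psi(t)/\Delta^2\right\rceil\quad(t\geq1),\qquad l(0)\triangleq0,\qquad L\triangleq\max_{t\leq T}l(t).
\]
The statement in \cite{PM} leaves the argument of $\Psi$ free, and its proof uses $l(T)$ as an upper bound for the earlier values. For nondecreasing $\Psi$ we have exactly $L=l(T)$.

The lemma below says that an agent rarely picks $i$ after observing it more than $l(t)$ times.

\begin{lemma}\label{lem:main}
Under assumption \ref{as:main}, every agent $k$ with a UCB based policy satisfies, for all $t\geq1$,
\[
q_t\triangleq\Pb\left(\varphi_k^{t+1}=i,\ N_{ik}(t)>l(t)\right)\leq2t^{1-a}.
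\]
\end{lemma}

As in \cite{PM}, the benefit of communication is measured by $f_{ik}\triangleq A_k/D_k$ and $f_i\triangleq\max_kf_{ik}$, where
\[
A_k\triangleq\sum_{t=2}^T\Pb\left(\varphi_k^t=i,\ N_{ik}(t-1)\leq l(t-1)\right),\qquad
D_k\triangleq\sum_{t=1}^T\Pb\left(\epsilon_{ik}^t=1,\ N_{ik}(t-1)\leq l(t-1)\right).
\]
Every choice is an observation, so $0\leq f_{ik}\leq1$. The connectivity of agent $j$ is measured by
\[
\kappa_j\triangleq\sum_{k\neq j}\max_{t\leq T}\Pb\left(k\in\Nb_j^t\mid\varphi_k^t=i\right).
\]
The ratio $0/0$, and any quantity conditioned on a null event, is taken to be zero.

\begin{theorem}\label{thm:main}
Let assumption \ref{as:main} hold and let all agents use a UCB based policy. Then, for every communication policy and every agent $j$,
\begin{align}
R_{ij}^s(T)&\leq\bar\Delta\,(2+4\vartheta+f_iL),\label{eq:self}\\
R_{ij}^c(T)&\leq\bar\Delta\,\kappa_j\,(2+4\vartheta+f_iL).\label{eq:comm}
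\end{align}
\end{theorem}

Since $\kappa_j\leq n_A-1$, both regrets are $O(\log T)$ whenever $\Psi(t)=O(\log t)$.

\begin{remark}
The proof gives $2/(a-2)\leq\min\{2,4\vartheta/3\}$ in place of $4\vartheta$, so the additive constant stays bounded as $\eta\to0$. It also gives $f_{ij}$ in place of $f_i$ in (\ref{eq:self}).
\end{remark}

Inequality (\ref{eq:self}) is the first assertion of \cite[Theorem 1]{PM}. The second assertion there is (\ref{eq:comm}) with $\kappa_j$ replaced by
\[
\kappa_j^{\mathrm{out}}\triangleq\max_{k,\,t\leq T}E\left(|\Nb_j^t|-1\mid\varphi_k^t=i\right)
=\max_{k,\,t\leq T}\sum_{S\ni j}(|S|-1)\,\Pb\left(\Nb_j^t=S\mid\varphi_k^t=i\right),
\]
where $S$ runs over sets of agents. The argument in \cite{PM} arrives at the factor
\[
\kappa_j^{\mathrm{in}}\triangleq\sum_{S\ni j}(|S|-1)\max_{k,\,t\leq T}\Pb\left(\Nb_j^t=S\mid\varphi_k^t=i\right)
\]
and then uses $\kappa_j^{\mathrm{in}}\leq\kappa_j^{\mathrm{out}}$, although in general only the reverse inequality holds. Theorem \ref{thm:main} contains the bound that precedes this step, and gives the printed bound in the standard cases.

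\begin{corollary}\label{cor:main}
Under the conditions of theorem \ref{thm:main}, inequality (\ref{eq:comm}) holds with $\kappa_j^{\mathrm{in}}$ in place of $\kappa_j$. It holds with $\kappa_j^{\mathrm{out}}$ if the law of $\Nb_j^t$ given $\{\varphi_k^t=i\}$, whenever defined, does not depend on $k$ or $t$. This covers fixed graphs, and i.i.d.\ graphs drawn at each step independently of the current choices.
\end{corollary}

\section{A Round Robin Communication Policy}\label{sec:round}
An agent with one neighbor at a time has $\kappa_j^{\mathrm{out}}\leq1$. Yet if the other agents explore at different times, it can witness nearly all of their exploration. The following example makes this precise.

Take two options with constant rewards $X_1^t=1$ and $X_2^t=0$. Then $\Delta=\bar\Delta=1$, and we may take $d_1=d_2=1/3$ and $\eta=3$. Let $K\geq8$ be a power of two, let $n_A=K+1$, and put
\[
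\Psi_k(t)=\lfloor\log_2(t+k)\rfloor+\tfrac12,\qquad\Psi=\Psi_{K+1}.
\]
These functions are admissible, since $\Psi_k(t)\geq\frac12\log_2t\geq\frac13\log t$. Agents $1,\ldots,K$ observe only themselves. At time $t$, agent $j=K+1$ observes itself and the unique $k\in\{1,\ldots,K\}$ for which $K$ divides $t-1+k$.

\begin{proposition}\label{prop:counter}
In this example, for fixed $K$ and $T\to\infty$,
\[
R_{2j}^c(T)\geq(K-1)\log_2T-O(1),\qquad
\bar\Delta\,\kappa_j^{\mathrm{out}}(2+4\vartheta+f_2L)\leq4\log_2T+O(1).
\]
\end{proposition}

Hence the printed communication regret bound fails for all large $T$, and so does the bounded connectivity case of \cite[Corollary 1]{PM}. The right side of (\ref{eq:comm}) is at most $4K\log_2T+O(1)$ here, so it has the correct order in both $K$ and $T$.

\section{Conclusion}
Logarithmic regret under history dependent communication follows from one pathwise exponential inequality and a count of observations. This argument recovers the self regret bound of \cite{PM} with a better constant. It also bounds the communication regret for every policy. The relevant factor is the chance of hearing each agent when that agent explores, summed over the agents, and the size of the neighborhood cannot replace it in general.

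\appendix

\subsection{Logarithmic Regret Bounds}

\begin{proofof}{Lemma \ref{lem:main}}
For an option $s$ and a real constant $c$ let
\[
M_s(c)\triangleq\prod_{\tau=1}^t\exp\left(\frac{2\epsilon_{sk}^\tau}{d^2}\left(2c\,(X_s^\tau-\mu_s^\tau)-c^2\right)\right).
\]
Since $\epsilon_{sk}^\tau\in\{0,1\}$ is $\F^{\tau-1}$ measurable, (\ref{eq:subg}) with $\lambda=4c/d^2$ shows that factor $\tau$ has mean at most one given $\F^{\tau-1}$. Hence $E\,M_s(c)\leq1$. With $c_r\triangleq\sqrt{\Psi_k(t)/r}$, the lemma therefore follows by taking expectations in the pathwise inequality
\begin{equation}\label{eq:pathwise}
\I_{\{\varphi_k^{t+1}=i,\ N_{ik}(t)>l(t)\}}\leq t^{-a}\sum_{r=1}^t\big(M_i(c_r)+M_{i_*}(-c_r)\big).
\end{equation}

To verify (\ref{eq:pathwise}), suppose that the event occurs, and write $m=N_{ik}(t)$ and $n=N_{i_*k}(t)$. From $m>l(t)$ we get $m\geq1$ and $\Delta\geq2c_m$. From $Q_{i_*k}^t\leq Q_{ik}^t<\infty$ we get $n\geq1$ and
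\[
Z_i-Z_{i_*}\geq\Delta-c_m+c_n\geq c_m+c_n,
\]
where $Z_s$ is the average of $X_s^\tau-\mu_s^\tau$ over the times $\tau\leq t$ with $\epsilon_{sk}^\tau=1$. So $Z_i\geq c_m$ or $-Z_{i_*}\geq c_n$. In the first case
\[
M_i(c_m)=e^{2m(2c_mZ_i-c_m^2)/d^2}\geq e^{2mc_m^2/d^2}=e^{2\Psi_k(t)/d^2}\geq t^a.
\]
In the second case the same computation gives $M_{i_*}(-c_n)\geq t^a$.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
We show that $U_k\triangleq\sum_{t=1}^T\Pb(\varphi_k^t=i)\leq2+4\vartheta+f_iL$ for every agent $k$. This is trivial for $T=1$, so let $T\geq2$. Then $L\geq l(2)\geq1$.

The steps counted by $D_k$ and by $q_1$ are distinct, and each raises $N_{ik}$ from a value in $\{0,\ldots,L\}$. For $q_1$ that value is $1$. No value can be left twice, so $D_k+q_1\leq L+1$. Thus
\[
A_k+q_1\leq f_{ik}(L+1-q_1)+q_1\leq f_{ik}L+1.
\]
By lemma \ref{lem:main},
\[
U_k=\Pb(\varphi_k^1=i)+A_k+\sum_{t=1}^{T-1}q_t
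\leq2+f_{ik}L+\sum_{t\geq2}2t^{1-a}
\leq2+f_{ik}L+\frac{2}{a-2}.
\]
Since $a=3e^{1/(2\vartheta)}\geq3+3/(2\vartheta)$, the last term is at most $\min\{2,4\vartheta/3\}$. This proves the bound on $U_k$, and (\ref{eq:self}) follows from (\ref{eq:Rs}).

If $j$ observes $i$ without choosing it, then some other agent in $\Nb_j^t$ chose it. So (\ref{eq:Rc}) gives
\[
R_{ij}^c(T)\leq\bar\Delta\sum_{k\neq j}\sum_{t=1}^T\Pb\left(k\in\Nb_j^t\mid\varphi_k^t=i\right)\Pb(\varphi_k^t=i)\leq\bar\Delta\,\kappa_j\max_kU_k,
\]
which proves (\ref{eq:comm}).
\end{proofof}

\begin{proofof}{Corollary \ref{cor:main}}
Let $w(S)\triangleq\max_{k,\,t\leq T}\Pb(\Nb_j^t=S\mid\varphi_k^t=i)$. Then
\[
\kappa_j\leq\sum_{k\neq j}\ \sum_{S\supseteq\{j,k\}}w(S)=\sum_{S\ni j}(|S|-1)\,w(S)=\kappa_j^{\mathrm{in}}.
\]
If the conditional law does not depend on $k$ or $t$, then $\kappa_j^{\mathrm{in}}=\kappa_j^{\mathrm{out}}$.
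\end{proofof}

\subsection{Counterexamples}

\begin{proofof}{Proposition \ref{prop:counter}}
Write $h_k(t)=\lfloor\log_2(t+k)\rfloor$, a nondecreasing function. Since $Q_{1k}^t\geq1$, agent $k$ can choose option 2 at time $t+1$ only if $N_{2k}(t)\leq h_k(t)$. This condition also holds at $t=0$. Each such choice raises $N_{2k}$, so every agent $k$ chooses option 2 at most $h_k(t-1)+1$ times up to time $t$.

Let $k\leq K$ and $t=2^m-k$ with $m$ large. Agent $k$ observes only itself and $h_k(t-1)=m-1$, so $N_{2k}(t)\leq m$ and $N_{1k}(t)\geq2^m-k-m$. As $\Psi_k(t)=m+\frac12$, for all sufficiently large $m$
\[
Q_{2k}^t\geq\sqrt{1+\frac1{2m}}>1+\sqrt{\frac{m+1/2}{2^m-k-m}}\geq Q_{1k}^t.
\]
Hence $k$ chooses option 2 at time $2^m-k+1$. Agent $j$ observes $k$ at that time, because $K$ divides $2^m$.

For large $m$ these times are distinct for distinct pairs $(k,m)$. So $j$ observes option 2 at least $K\log_2T-O(1)$ times up to time $T$. It chooses that option at most $\log_2T+O(1)$ times, which gives the first inequality. The second follows from $\kappa_j^{\mathrm{out}}\leq1$, $f_2\leq1$ and $L=4\log_2T+O(1)$.
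\end{proofof}

\begin{proofof}{the last claim of Remark \ref{rem:assumption}}
Take one agent and rewards $X_1^t=2-W_t$ and $X_2^t=0$, where the $W_t$ are independent standard exponential variables. The gap is $1$, and for $\lambda>0$
\[
E\,e^{\lambda(X_1^t-1)}=\frac{e^\lambda}{1+\lambda}\leq e^{\lambda^2/2}.
\]
So the one sided condition holds with $d=2$. Let $\Psi_1(t)=\Psi(t)=2a\log t$ and $T\geq2$. With probability $e^{-2-\sqrt{\Psi(T)}}$ the first observed reward of option 1 is below $-\sqrt{\Psi(T)}$. Its index then stays negative through time $T$, while that of option 2 is nonnegative. Hence $R_{21}^s(T)\geq(T-1)\,e^{-2-\sqrt{\Psi(T)}}=T^{1-o(1)}$.
\end{proofof}

\end{document}
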